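# Distinguishing Graphs at Any Prescribed Set of Ego-Network Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

IGEL encodes a vertex by the histogram of distances and degrees in its ego-network of radius $\alpha$. Its authors hypothesized that concatenating radii may increase expressivity. We show that, for distinguishing graphs, the radii are completely independent. For every $a\ge2$ and $S\subseteq\{1,\dots,a\}$, we construct two connected bounded-degree graphs with $O(a)$ vertices that IGEL distinguishes at exactly the radii in $S$. Linear size is optimal. All other radii fail together, even when followed by shortest-path Weisfeiler-Lehman refinement or, if $1\notin S$, by spectral refinement. In contrast, radii above two determine no further graph-level graphlet counts under ordinary message passing. On connected graphs, one radius at least as large as the diameter, followed by 1-WL, identifies all bridges. We also give two nine-vertex graphs that 1-WL distinguishes and IGEL alone does not, which refutes a lemma of the original paper.

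## 1 Introduction

Message Passing Graph Neural Networks (MP-GNNs) are at most as expressive as the Weisfeiler-Lehman (1-WL) test [2, 3]. One way around this limit is to change the architecture, for example by aggregating over all vertex pairs with distance or spectral information [4, 5]. Another is to precompute vertex features. The IGEL encoding of Alvarez-Gonzalez, Kaltenbrunner and Gómez [1] is a particularly simple feature: it records the distance and the degree of each vertex in an ego-network. Appendix A discusses related methods.

The radius $\alpha$ is IGEL's only structural parameter, and its effect is not monotone. On strongly regular graphs, radius 1 sees a parameter that radius 2 misses [1, Theorem 1]. The authors also found that radii 1 and 2 together separate all connected eight-vertex graphs, and left the expressivity of such combinations open [1, Appendix H.1]. One might expect a few well-chosen radii to capture all the others, especially with a strong downstream model.

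In this work, we show that this is false. Every finite set is the exact set of distinguishing radii of some pair of connected graphs, with bounded degree and size linear in the largest radius. No radius can be replaced by all the others, even with unlimited distance-based aggregation. Spectral aggregation replaces radius 1 and no other.

We then ask what the larger radii contribute when followed by ordinary message passing. Over all connected graphs, radii above two add no graphlet counts. A radius that covers a connected graph does, however, reveal its bridges. Along the way, we correct the claim that IGEL by itself is at least as expressive as 1-WL.

## 2 IGEL with Several Radii

Graphs are finite, simple and unattributed. We write $l(u,v)$ for distance, $d(v)$ for degree, and $\{\!\{\cdot\}\!\}$ for a multi-set. For an integer $\alpha\ge1$, the ego-network $\mathcal E_v^\alpha$ is the subgraph induced by the vertices within distance $\alpha$ of $v$. The IGEL encoding is

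$$e_v^\alpha=\{\!\{\,(l(v,u),\,d_{\mathcal E_v^\alpha}(u)) : l(v,u)\le\alpha\,\}\!\}.$$

A vertex at distance less than $\alpha$ contributes its full degree. A vertex at distance exactly $\alpha$ counts only its neighbors inside the ego-network.

### 2.1 Concatenation and Refinement

For a possibly infinite set $R$ of radii, $\mathrm{IGEL}^R$ gives each vertex the color $\chi^0(v)=(e_v^\alpha)_{\alpha\in R}$. We model the downstream network by one of three refinements, in increasing order of strength.

**— 1-WL.** The new color of $v$ consists of its old color and the multi-set of its neighbors' colors.

**— SPD-WL [4].** With the pair label $\pi(v,u)=l(v,u)$, set

$$\chi^{t+1}(v)=\big(\chi^t(v),\ \{\!\{(\pi(v,u),\chi^t(u)):u\in V\}\!\}\big).$$

**— Spectral refinement.** Use the same update with the pair label $\omega(v,u)=(w(A,D)_{vu})_w$. Here $A$ and $D$ are the adjacency and degree matrices, and $w$ ranges over all words in two letters, including the empty word.

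A test *distinguishes* two graphs if their multi-sets of colors differ at some round. The number of rounds is unlimited unless stated otherwise.

The label $\omega$ contains all walk counts, so it determines distances. If spectral refinement does not distinguish two connected graphs, then they have the same degrees and the same adjacency, Laplacian and normalized Laplacian spectra. Each eigenprojection of these matrices is then the same polynomial in $A$ and $D$ for both graphs. Spectral refinement therefore bounds the eigenspace projection tests of [5] for these three matrices.

## 3 Theoretical Findings

We first determine how the radii compare in distinguishing graphs. We then turn to graphlet counting and to connectivity.

### 3.1 Expressivity: Which Sets of Radii Distinguish Two Graphs?

**Theorem 1.** *Let $a\ge2$ and $S\subseteq\{1,\dots,a\}$. There are connected graphs $G$ and $H$, with at most $17a+42$ vertices and maximum degree at most $18$, such that:*

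1. *For every $\alpha\ge1$, IGEL at radius $\alpha$ distinguishes $G$ and $H$ if and only if $\alpha\in S$.*
2. *The concatenation of all radii outside $S$, followed by SPD-WL, does not distinguish them.*
3. *If $1\notin S$, this concatenation followed by spectral refinement does not distinguish them either.*

The proof is in Appendix B. The graphs consist of twelve parallel tracks, with four source vertices at one end and four probe vertices at each position $\alpha\in S\setminus\{1\}$. They differ by a Godsil–McKay switch [6] at the probes. A source has zero, one or two neighbors on each track. Walk counts depend linearly on these numbers, and the effect of the switch on them cancels. The degree of a probe on the boundary of an ego-network depends on which of the numbers are nonzero, and there the effect does not cancel.

**— Optimality.** Suppose radius $a$ distinguishes two graphs and radius $a+1$ does not. Then $e_v^a\ne e_v^{a+1}$ for some $v$, so some vertex lies at distance $a+1$ from $v$. The graphs therefore need at least $a+2$ vertices.

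The condition $1\notin S$ in part 3 is also necessary. A neighbor $u$ of $v$ has degree $1+(A^2)_{vu}$ in $\mathcal E_v^1$, so one round of spectral refinement determines $e_v^1$.

**Corollary 1.** *Let $R$ and $R'$ be sets of radii, followed by the same refinement.*

- *With no refinement, 1-WL or SPD-WL, $\mathrm{IGEL}^R$ is at least as expressive as $\mathrm{IGEL}^{R'}$ if and only if $R'\subseteq R$.*
- *With spectral refinement, this holds if and only if $R'\setminus\{1\}\subseteq R$.*

*In each case, a set of radii that matches the power of all radii on graphs with at most $n$ vertices must contain every integer from $2$ to $(n-42)/17$.*

*Proof.* Sufficiency follows from the definitions and the preceding observation about $e_v^1$. For necessity, apply Theorem 1 with $S=\{\alpha\}$ and $a=\max(2,\alpha)$, where $\alpha$ is a missing radius. ∎

Keeping every radius is inexpensive. One breadth-first search of depth $a$ can store two histograms per distance: one of degrees, and one of the numbers of neighbors that are no farther from the root. These determine $e_v^1,\dots,e_v^a$ and only double the length of the IGEL vector.

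### 3.2 Graphlet Counting: Do Larger Radii Help?

Let $G^{+k}$ be $G$ together with $k$ new, pairwise non-adjacent vertices, each joined to every vertex of $G$. Let $c(v)$ consist of $e_v^1$ and the multi-set of degrees of the neighbors of $v$. Radii 1 and 2 determine $c(v)$.

**Lemma 1.** *Let $0\le t\le\infty$. Suppose that $t$ rounds of 1-WL, started from $c$, do not distinguish $G$ and $H$. Then for every $k\ge1$, all radii together, followed by $t$ rounds of 1-WL, do not distinguish $G^{+k}$ and $H^{+k}$.*

The proof is in Appendix C.

**— Relationship to 1-WL.** Lemma 1 of [1] asserts that IGEL, at a suitable radius, distinguishes every pair that 1-WL distinguishes. Its proof flattens nested multi-sets, which loses information. The assertion fails with one vertex more than in the eight-vertex experiment.

**Lemma 2.** *There are two connected nine-vertex graphs that 1-WL distinguishes, but that all IGEL radii together, without refinement, do not.*

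*Proof.* Let $G$ be the path $P_8$ and let $H=P_4\sqcup C_4$. Both are triangle-free. In both, the multi-sets of neighbor degrees are $\{\!\{2\}\!\}$ twice, $\{\!\{1,2\}\!\}$ twice and $\{\!\{2,2\}\!\}$ four times. By Lemma 1 with $t=0$, IGEL does not distinguish $G^{+1}$ and $H^{+1}$.

Each of these two graphs has exactly two vertices of degree 3 with a neighbor of degree 2. They are adjacent in $H^{+1}$ and not in $G^{+1}$, which 1-WL detects. ∎

**— Counting upper bound.** A *motif parameter* is a finite linear combination of homomorphism counts $\hom(F,\cdot)$. Subgraph counts and induced subgraph counts of fixed graphlets are motif parameters [7]. A test *determines* a parameter if it distinguishes any two graphs on which the parameter differs.

**Theorem 2.** *Let $0\le t\le\infty$. If all radii together, followed by $t$ rounds of 1-WL, determine a motif parameter on all connected graphs, then radii $1$ and $2$ with $t$ rounds determine it on all graphs. For $t=\infty$, radius $1$ suffices.*

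*Proof.* Let $f$ be the parameter, and let $G,H$ be indistinguishable by the smaller test. They satisfy the hypothesis of Lemma 1. For $t=\infty$ this uses the fact that one round from $e^1$ determines $c$. Hence $f(G^{+k})=f(H^{+k})$ for all $k\ge1$.

Classifying homomorphisms by the set sent to the new vertices gives

$$\hom(F,G^{+k})=\sum_{I\text{ independent in }F}k^{|I|}\hom(F-I,G).$$

Thus $f(G^{+k})-f(H^{+k})$ is a polynomial in $k$ with infinitely many roots. It also vanishes at $k=0$. ∎

For example, Lemma 1 applies to $C_8$ and $C_4\sqcup C_4$ with $t=\infty$. After adding one universal vertex, these graphs contain 8 and 10 four-cycles, respectively. The weak four-cycle performance reported in [1] thus reflects a worst-case limit that no choice of radii or MP-GNN depth removes.

### 3.3 Connectivity: What Does a Large Radius Reveal?

The *bridge tree* of a connected graph is obtained by contracting every edge that is not a bridge. Zhang et al. [4] proved that SPD-WL identifies bridges and the bridge tree. That test aggregates over all vertex pairs in every round. We show that one precomputed histogram per vertex is enough.

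**Theorem 3.** *Let $G$ and $H$ be connected graphs of diameter at most $\alpha$. Let $\chi$ be the stable 1-WL coloring of their disjoint union, started from $e^\alpha$.*

1. *If $uv$ is a bridge of $G$, and $u'v'$ is an edge of $H$ with $\chi(u')=\chi(u)$ and $\chi(v')=\chi(v)$, then $u'v'$ is a bridge.*
2. *If $G$ and $H$ have the same multi-set of colors, then their bridge trees are isomorphic.*

The proof, in Appendix D, uses only the number of vertices at each distance.

**— Limits.** Two families of examples from [4] bound possible improvements. First, Theorem 3 does not extend to cut vertices. The graph $(C_4\sqcup C_4)^{+1}$ has one and $C_8^{+1}$ does not, and we have just seen that they are indistinguishable.

Second, the radius must be proportional to the diameter. Compare two copies of $C_{2h+1}$ joined by an edge with $C_{4h+2}$ plus a chord between opposite vertices. These graphs are 1-WL equivalent and have diameter $2h+1$, and only the first has a bridge. For $\alpha<h$, every ego-network is a tree, which the 1-WL color of its root determines. All radii below $h$ therefore fail together.

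## 4 Conclusions

We confirmed the hypothesis that concatenating IGEL radii increases expressivity, and determined exactly how any two concatenations compare. Each radius above one contributes something that neither the other radii nor spectral refinement provides. With ordinary message passing, large radii yield no new graphlet counts over all connected graphs, but a radius covering the graph identifies its bridges. We leave open the least radius that suffices for bridges, which lies between roughly half the diameter and the diameter.

## A Relation with Previous Works

**IGEL** [1] is the closest work. Its analysis of strongly regular graphs already yields pairs distinguished only at radius 1. We know of no earlier construction for an arbitrary set of radii.

**ELENE** [8], its successor, splits each degree according to whether an edge leads closer to the root, farther from it, or neither. Its node-centric encoding at radius $a$ determines $e^1,\dots,e^a$. Theorem 1 shows that a concatenation of IGEL radii omitting any of $1,\dots,a$ cannot match it.

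**Spectral invariants** are known to be strictly weaker than 3-WL and suitable subgraph tests [5, 9, 10, 11], and their description by walk counts is standard [10]. In Theorem 1, the separation is achieved by one histogram, without refinement, at a prescribed radius and at no other. The switching operation and its matrix form are due to Godsil and McKay [6].

**Counting with precomputed features** is studied by Barceló et al. [12] for rooted homomorphism counts, and by Yan et al. [13] for edge-rooted distance and degree histograms. Theorem 2 uses the motif framework of [7], together with the standard devices of adding universal vertices and interpolating.

**SPD-WL** and biconnectivity as a measure of expressivity come from [4]. One round of SPD-WL computes the histograms used in Appendix D, so our proof also gives the edge-biconnectivity guarantees of [4] for connected graphs. The difference is that SPD-WL sees which colors occur at each distance, whereas we use only the number of vertices there.

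## B Proof of Theorem 1

### B.1 The Construction

Write $[4]=\{1,2,3,4\}$. A *track* is an ordered pair $r=(x,y)$ of distinct elements of $[4]$, and $\bar r=\{x,y\}$. There are twelve tracks. The base graph $G_0$ has the following parts.

- The layer $V_0$ consists of four *sources* $s_1,\dots,s_4$.
- The layer $V_1$ has a vertex $b_{r,i}$ for each track $r=(x,y)$ and each $i\in[4]$. It is adjacent to $s_i$ if $i\ne y$, and to $s_x$ if $i=y$.
- For $2\le j\le a$, the layer $V_j$ has a vertex $v_{r,j}$ for each track. The vertices $v_{r,2},\dots,v_{r,a}$ form a path, and $v_{r,2}$ is adjacent to the four vertices $b_{r,i}$.
- The *spine* is a path $p_1,\dots,p_a$. The vertex $p_1$ is adjacent to all sources. For $j\ge2$, the vertex $p_j$ is adjacent to all of $V_j$.

The vertices $b_{r,i}$ and $v_{r,j}$ *lie on* track $r$. The number of neighbors of $s_k$ on track $(x,y)$ is

$$1+\mathbf 1[k=x]-\mathbf 1[k=y].\tag{1}$$

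In particular, each source has exactly two neighbors on the tracks $(x,y)$ and $(y,x)$ together.

To obtain $G$ and $H$, add four *probes* $Q_\alpha=\{q_{\alpha,i}:i\in[4]\}$ for each $\alpha\in S\setminus\{1\}$. Join each of them to $p_{\alpha-1}$. Also join $q_{\alpha,i}$ to $v_{r,\alpha}$ when

$$i\in\bar r\quad\text{in }G,\qquad\qquad i\notin\bar r\quad\text{in }H.$$

Every probe has degree 7. If $1\in S$, also add a set $W$ of six vertices adjacent to $p_1$. Let $W$ induce a six-cycle in $G$ and two triangles in $H$.

The graphs are connected and share a vertex set, of size at most

$$4+48+12(a-1)+a+4(a-1)+6=17a+42.$$

Spine vertices have degree at most 18, and all other vertices have degree at most 13.

The symmetric group on $[4]$ acts on both graphs by permuting indices, fixing the spine and $W$. We call its orbits *classes*, except that $W$ forms a single class. In each graph, the automorphisms are transitive on each class.

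### B.2 Comparing the Encodings

**Lemma 3.** *For every vertex $v$ and radius $\beta$, the encoding $e_v^\beta$ differs between $G$ and $H$ exactly when $v$ is a source and $\beta\in S\setminus\{1\}$, or when $v\in W$ and $\beta=1$.*

*Proof.* We first leave out $W$. Every neighbor of a probe in $Q_\alpha$ is a neighbor of $p_\alpha$. Hence probes do not change distances within $G_0$.

Give $V_j$ and $p_j$ height $j$. For $v\in V_i$ and $u\in V_j$, with $i\ge1$ and $j\ge2$,

$$l(v,u)=\begin{cases}|i-j|&\text{on the same track,}\\ |i-j|+2&\text{otherwise.}\end{cases}\tag{2}$$

Indeed, a path in $G_0$ between different tracks either visits a source, or uses two edges of constant height to enter and leave the spine. Both options cost at least two extra steps, and changing tracks at $p_j$ costs exactly two. Similarly, (1) gives

$$l(s_k,p_j)=j,\qquad l(s_k,v_{(x,y),j})=j+\mathbf 1[y=k].\tag{3}$$

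Fix a root $v$. The *record* of a vertex $u$ consists of $l(v,u)$ and the multi-set of distances from $v$ to the neighbors of $u$. The multi-set of all records determines $e_v^\beta$ for every $\beta$. We consider each kind of root.

**— Let $v$ lie on a track $r$.** Call a probe in $Q_\alpha$ *near* if it is adjacent to $v_{r,\alpha}$. In each graph, two probes of $Q_\alpha$ are near. By (2), the record of a probe depends only on $\alpha$ and on whether it is near, by the same rule in both graphs.

A vertex of $G_0$ has the same distance from $v$, and the same neighbors in $G_0$, in both graphs. It remains to compare its probe neighbors. The vertex $p_{\alpha-1}$ is adjacent to all of $Q_\alpha$. The vertex $v_{r',\alpha}$ is adjacent to two probes. The number of these that are near is $|\bar r\cap\bar r'|$ in $G$ and $4-|\bar r\cup\bar r'|$ in $H$. These numbers are equal, so the multi-sets of records agree.

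**— Let $v$ lie on the spine.** By symmetry, the distance from $v$ is constant on each $V_j$ with $j\ge2$. All probes in $Q_\alpha$ therefore have one common record in both graphs. Every other vertex keeps its number of neighbors in each $Q_\alpha$, so it keeps its record.

**— Let $v=q_{\alpha,i}$.** In each graph, mark the six tracks adjacent to $v$. Partition the vertices into the following cells: the set $V_0$, the individual spine vertices, the marked and unmarked halves of each $V_j$ with $j\ge1$, and the sets $\{q_{\gamma,i}\}$ and $Q_\gamma\setminus\{q_{\gamma,i}\}$ for $\gamma\in S\setminus\{1\}$.

This partition is *equitable*: the number of neighbors that a vertex has in any given cell depends only on its own cell. Moreover, these numbers and the cell sizes are the same in $G$ and $H$. The counts that need checking are these:

- A source has six marked and six unmarked neighbors in $V_1$. This follows from (1), since a track is marked exactly when its reverse is.
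- A marked vertex of $V_\gamma$ is adjacent to $q_{\gamma,i}$ and to one other probe. An unmarked one is adjacent to two probes other than $q_{\gamma,i}$.
- The probe $q_{\gamma,i}$ has six marked neighbors. Each other probe has two marked and four unmarked neighbors.

The root is a cell by itself. By induction on distance, the distance from the root is constant on each cell and is the same in both graphs. Hence the multi-sets of records agree.

**— Let $v=s_k$.** By (3), all of $Q_\alpha$ lies at distance $\alpha$ in both graphs. Thus every vertex of $G_0$ keeps its record. The set $Q_\alpha$ contributes nothing to $e_v^\beta$ for $\beta<\alpha$, and four copies of $(\alpha,7)$ for $\beta>\alpha$.

For $\beta=\alpha$, the ego-network omits exactly those neighbors of a probe that lie on the three tracks $(x,k)$. The degrees in $\mathcal E_v^\alpha$ are therefore:

| | $q_{\alpha,k}$ | each of the other three probes |
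|---|---|---|
| $G$ | $7-3=4$ | $7-1=6$ |
| $H$ | $7-0=7$ | $7-2=5$ |

So $e_v^\beta$ differs exactly for $\beta\in S\setminus\{1\}$.

**— Adding $W$.** This changes no distance between other vertices. From a root $v\notin W$, all of $W$ lies at distance $l(v,p_1)+1$, and it affects the records in the same way in both graphs.

From a root in $W$, distances to vertices outside $W$ are those from $p_1$ plus one. Their records agree by the spine case. At radius at least 2, every vertex of $W$ contributes its full degree 3, with two at distance 1 and three at distance 2. At radius 1, the root's two neighbors in $W$ contribute degree 2 in $G$ and degree 3 in $H$. ∎

At each radius in $S$, exactly one class changes its encoding, and encodings are constant on classes. At any other radius, nothing changes. This proves part 1 of Theorem 1.

### B.3 Comparing the Refinements

**Lemma 4.** *For every vertex $v$ and class $O$, the multi-set $\{\!\{l(v,u):u\in O\}\!\}$ is the same in $G$ and $H$. If $1\notin S$, so is $\{\!\{\omega(v,u):u\in O\}\!\}$.*

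*Proof.* Suppose first that $1\notin S$. Let $\Sigma$ be the block-diagonal matrix that is the identity on $G_0$ and $\frac12J-I$ on each $Q_\alpha$, where $J$ is the $4\times4$ all-ones matrix. The block $\frac12J-I$ fixes constant vectors and complements zero-one vectors with two ones. Hence

$$\Sigma^2=I,\qquad \Sigma A_G\Sigma=A_H,\qquad \Sigma D\Sigma=D.$$

Fix a word $w$ and put $M=w(A_G,D)$. Then $w(A_H,D)=\Sigma M\Sigma$. Entries between vertices of $G_0$ are unchanged. By symmetry, each $Q_\alpha\times Q_\gamma$ block of $M$ is a linear combination of $I$ and $J$, so it is unchanged too.

It remains to study entries between $G_0$ and the probes. Let $z\in\mathbb R^4$ have sum zero. For $j\ge1$, let $f_j$ be the vector supported on $V_j$ with value $z_x+z_y$ on track $(x,y)$. Let $g_j$ be the vector supported on $Q_j$ with value $z_i$ at $q_{j,i}$. Vectors for absent layers or probe sets are zero. Then

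$$A_Gf_1=4f_2,\qquad A_Gf_j=f_{j-1}+f_{j+1}+4g_j\quad(2\le j\le a),\qquad A_Gg_\alpha=f_\alpha\quad(\alpha\in S).$$

To check these identities, note that the values $z_x+z_y$ sum to zero over the six unordered pairs. The contributions therefore cancel on the spine and, by (1), on the sources. At $q_{j,i}$, the contribution of $f_j$ is $2\sum_{x\ne i}(z_i+z_x)=4z_i$.

The matrix $D$ is scalar on each layer and each probe set. So $Mg_\alpha$ is a linear combination of the $f_j$ and $g_j$, with coefficients independent of $z$. Since $z$ is any vector with sum zero, a vertex $v$ on track $r$ satisfies

$$M_{v,q_{\alpha,i}}=\kappa_0+\kappa_1\mathbf 1[i\in\bar r],$$

with $\kappa_0,\kappa_1$ independent of $i$. For a source or spine vertex, these four entries are equal.

Multiplying by $\frac12J-I$ replaces $\mathbf 1[i\in\bar r]$ by $\mathbf 1[i\notin\bar r]$. This permutes the four entries, by a permutation that can be chosen independently of $w$. The claim for $\omega$ follows for all $v\in G_0$.

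Now let $v\in Q_\alpha$ and $O\subseteq G_0$. Reversing a word transposes its matrix, so the multi-set of labels on $Q_\alpha\times O$ is the same in both graphs. By symmetry, it consists of four copies of $\{\!\{\omega(v,u):u\in O\}\!\}$. This completes the proof for $\omega$, and hence for distances.

Finally, suppose $1\in S$. Distances outside $W$ are covered by the argument above. Paths between $W$ and the rest pass through $p_1$, which is a class by itself. Within $W$, each vertex has two others at distance 1 and three at distance 2 in both graphs. ∎

*Proof of parts 2 and 3.* Start from the concatenation of all radii outside $S$. By Lemma 3, the color of a vertex depends only on its class and is the same in both graphs. By Lemma 4, each round of the relevant refinement preserves this property. ∎

## C Proof of Lemma 1

The graphs $G$ and $H$ have the same order $n$ and the same multi-set of degrees. Below, $d$ denotes degree before the new vertices are added.

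**— Let $\alpha=1$.** For an old vertex $v$, every degree recorded in $e_v^1$ increases by $k$, and $k$ entries $(1,d(v)+1)$ are added. A new vertex has the entry $(0,n)$ and an entry $(1,d(u)+1)$ for each old vertex $u$.

**— Let $\alpha\ge2$.** The enlarged graphs have diameter at most 2, so every ego-network is the whole graph. The encoding lists the root's degree, its neighbors' degrees, and all remaining degrees. The last list is determined by the first two and the common multi-set of degrees.

Thus the initial color of an old vertex is a function of $c(v)$, with the same function for both graphs. All new vertices of both graphs have a common color.

Let $c^j$ be the coloring of $G$ and $H$ after $j$ rounds from $c$. We claim that for every finite $j\le t$, the round-$j$ color of an old vertex in the enlarged graphs is a common function of $c^j$, and the new vertices share a color. This follows by induction. An old vertex sees its old neighbors and $k$ new vertices. A new vertex sees all old vertices, and the multi-sets of $c^j$ agree. The enlarged graphs therefore have the same multi-sets of colors. ∎

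## D Proof of Theorem 3

The color of a vertex $z$ determines the number of vertices at each distance from $z$. In particular, it determines the order of its graph, its eccentricity $\operatorname{ecc}(z)$, and $T(z)=\sum_w l(z,w)$. We use two standard properties of stable colorings.

**(a)** A walk can be copied, with the same sequence of colors, from any vertex having the color of its first vertex. So the color of $z$ determines its distance to the nearest vertex whose color lies in any given set.

**(b)** Delete all vertices of certain colors and all edges with certain pairs of end colors. If two remaining components share a color, then their vectors of color class sizes are proportional. This follows from (a) and from double counting the edges between classes.

### D.1 Bridges

Let $C_u$ and $C_v$ be the two sides of the bridge $uv$. Let $h_u$ and $h_v$ be their depths, measured from $u$ and $v$. Assume $h_v\le h_u$. In both graphs, define the *level* of a vertex by

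$$\lambda(z)=\operatorname{ecc}(z)-(h_u+1).$$

The level is determined by the color and changes by at most one along an edge. For $z\in C_v$, a deepest vertex of $C_u$ is farthest from $z$. Hence

$$\lambda(z)=l(v,z)\qquad(z\in C_v).\tag{4}$$

**— Let $h_v<h_u$.** Then $\lambda(u)=-1$, and $C_v$ is a component of the subgraph induced by the nonnegative levels. Let $C'$ be the corresponding component of $H$ that contains $v'$.

By (b) and (4), the level-zero vertices $v_1=v',\dots,v_k$ of $C'$ all have color $\chi(v)$, and $|C'|=k|C_v|$. Each $v_i$ has exactly one neighbor $u_i$ of negative level. This neighbor has color $\chi(u)$, and $u_1=u'$. No other edge leaves $C'$, so it suffices to prove $k=1$.

Put $Z_i=\{z\in C':l(v_i,z)=\lambda(z)\}$. Every vertex of positive level in $C'$ has a neighbor one level lower, so the sets $Z_i$ cover $C'$. Define

$$\varphi_i(z)=1+l(u_i,z)-l(v_i,z)\ge0.$$

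The colors give

$$\sum_{z\in V(H)}\varphi_i(z)=|V(G)|+T(u)-T(v)=2|C_v|.$$

Since $l(u_i,z)\ge\lambda(z)+1$, we have $\varphi_i\ge2$ on $Z_i$. Hence $|Z_i|\le|C_v|$. The $Z_i$ cover $k|C_v|$ vertices, so they are disjoint and each has size $|C_v|$. It follows that $\varphi_i$ vanishes outside $Z_i$.

If $k\ge2$, the connected graph $C'$ has an edge $xy$ with $x\in Z_i$, $y\notin Z_i$ and $\lambda(x)\le\lambda(y)$, for some $i$. Then

$$l(v_i,y)\le\lambda(x)+1\le\lambda(y)+1\le l(u_i,y).$$

This gives $\varphi_i(y)\ge1$, a contradiction.

**— Let $h_v=h_u$.** Now $\lambda$ is the distance to $\{u,v\}$ throughout $G$. The graphs have equal orders, so by (b) they have equal color class sizes. Thus $u'$ and $v'$ are the only level-zero vertices of $H$. By (a), $\lambda$ is the distance to $\{u',v'\}$ in $H$.

Every $z\in V(H)$ satisfies $l(u',z)+l(v',z)\le2\lambda(z)+1$. In $G$, the corresponding inequality is always an equality. Summing and using $T(u')+T(v')=T(u)+T(v)$ shows that equality always holds in $H$ too. So each vertex of $H$ is strictly closer to one of $u',v'$, which defines its *side*.

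Suppose another edge $xy$ joins the two sides, with $x$ on the side of $u'$. Then $\lambda(x)+1=l(v',x)\le\lambda(y)+1$, and the reverse inequality holds by symmetry. So $x$ and $y$ have a common level $j\ge1$.

If $\chi(u)\ne\chi(v)$, then by (a) the color of a vertex determines its side. Copying $xy$ to $G$ gives a second edge between $C_u$ and $C_v$, which is impossible.

Assume therefore that $\chi(u)=\chi(v)$. In either graph, let $a_i$ and $b_i$ count the level-$i$ vertices on the two sides. Comparing the numbers of vertices at distance $i$ from the two level-zero vertices gives $a_i+b_{i-1}=b_i+a_{i-1}$. By induction, each side contains half of every level.

For a vertex $w$ of level $j$, let $\mu(w)$ be the largest $i$ such that some level-$i$ vertex lies at distance less than $i+j$ from $w$. This is defined because $w$ itself qualifies for $i=j$. By (a), it depends only on the color of $w$.

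Put $i=\max(\mu(x),\mu(y))$, and choose a level-$i$ vertex $z$ witnessing this maximum. Both $x$ and $y$ are within distance $i+j$ of $z$. Let $w\in\{x,y\}$ lie on the side opposite to $z$, and let $\bar w\in V(G)$ have the color of $w$.

In either graph, a vertex at distance greater than $i+j$ from a given level-$j$ vertex must be of one of two kinds:

- on the same side, at a level greater than $i$;
- on the opposite side, at a level at least $i$.

The number of these candidates is the same for $w$ and $\bar w$. In $G$, every candidate is indeed farther than $i+j$ from $\bar w$. For the first kind this follows from $\mu(\bar w)\le i$, and for the second from the fact that $uv$ is a bridge. In $H$, the candidate $z$ is within distance $i+j$ of $w$. Thus $w$ and $\bar w$ have different distance histograms, a contradiction. This proves part 1.

### D.2 The Bridge Tree

Call the components left after deleting all bridges *pieces*. By part 1, applied also within each graph, the end colors of an edge determine whether it is a bridge. So (b) applies to pieces.

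Say that a bridge $uv$ *enters at* $v$ if $h_v\le h_u$, or equivalently if $\operatorname{ecc}(u)\le\operatorname{ecc}(v)$. Being an entry vertex is determined by color. By (4), an entry vertex is the unique vertex of least eccentricity in its piece, so its color occurs there exactly once. By (b), two pieces that share a color and contain an entry vertex have the same multi-set of colors.

No piece is entered by two different bridges $u_1v_1$ and $u_2v_2$. Otherwise $v_1=v_2$, and (4) for the first bridge would give $\operatorname{ecc}(u_2)=\operatorname{ecc}(v_2)+1$. Every bridge enters at least one piece, and there is one more piece than there are bridges. So each graph has at most one piece without an entry vertex. The colors of such a piece occur nowhere else in its graph. Since $G$ and $H$ have equal color class sizes, these exceptional pieces, if present, also have the same multi-set of colors.

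Now color each node of the two bridge trees by the multi-set of colors in its piece. Any two such multi-sets are equal or have no color in common. The resulting coloring is equitable on the disjoint union of the trees and has the same class sizes in both. The trees are therefore 1-WL equivalent, and 1-WL equivalent trees are isomorphic [14]. ∎
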